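# A Golden-Ratio Threshold for PowerStep: Tight Noiseless Bounds for Constant Step Size and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerStep (Lu et al., 2026) applies a signed power with exponent $\beta$ to one momentum buffer. With exact gradients, its published bound gives an $\epsilon$-stationary point in $O(\epsilon^{-2(1+\beta)})$ iterations. We study how far this can be improved for $0<\beta<1$, constant step size and constant momentum $\gamma$. Objectives have a bounded initial gap and a Lipschitz gradient and Hessian in the method's native norms. On convex objectives, for every fixed $\gamma$ and small $\epsilon$, the best step size gives worst-case complexity
$$\Theta\big((1-\gamma)^{(\beta^2+\beta-1)/(2+\beta)}\,\epsilon^{-2}\big),$$
with constants independent of $\gamma$ and the dimension. When $\gamma$ is also tuned, the iterates beat $\epsilon^{-2}$ on this class if and only if $\beta>(\sqrt5-1)/2$. At the recommended $\beta=0.1$ they cannot, even on quadratics. Averaging the iterates removes the threshold. On nonconvex objectives the complexity then becomes $\Theta(\epsilon^{-2+\beta/(4+4\beta)})$, and the lower bound covers every averaging rule.

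## 1 Introduction

Momentum lengthens steps along flat directions and weakens damping across steep ones (Polyak, 1964). On a quadratic, classical heavy ball gains from the first effect without needing a smaller step size. A nonlinear transform of the momentum can change this balance.

PowerStep (Lu et al., 2026) uses such a transform to obtain coordinate-wise adaptivity from a single buffer. Without noise, Theorem 1 of that paper bounds the average of $\|\nabla f\|_{1+\beta}^{1+\beta}$ by $O(T^{-1/2})$, and its authors leave the optimal rate open. They observe that momentum enlarges the step on a constant gradient by $(1-\gamma)^{-\beta}$. Separately, they show that the momentum-free update overshoots on a scalar quadratic.

These two effects interact. The signed power has infinite slope at zero, so every sign change of the buffer adds or removes a little energy. The amount depends on where the zero falls between two iterations. An oscillation whose period locks to the iteration grid can collect this energy forever, and more momentum lets larger oscillations survive. Suppressing them can cost more than momentum gains.

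A related line of work studies the Euclidean case $\beta=1$. There, cycles on nonquadratic functions obstruct acceleration (Lessard et al., 2016; Goujaud et al., 2023), and further limits appear in Hernanz (2026) and Ma and Zhang (2026). For nonconvex functions with Lipschitz Hessian, restarted momentum attains $O(\epsilon^{-7/4})$ (Li and Lin, 2023), as does the averaged heavy-ball differential equation (Okamura et al., 2024). We know of no published tight dependence on momentum for $0<\beta<1$. We also know of no published dimension-free nonconvex rate below $\epsilon^{-2}$ for these updates.

Our contributions, all for exact gradients and constant parameters, are the following.

- **Tight dependence on momentum.** We give matching bounds for the gradient at the iterates on convex objectives with Lipschitz Hessian. The lower bound uses diagonal quadratics and the standard zero initial buffer.
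- **A sharp threshold.** On this class, momentum improves the order $\epsilon^{-2}$ exactly when $1+\beta$ exceeds the golden ratio.
- **The exact value of averaging.** On nonconvex objectives with Lipschitz Hessian, an exponential average beats $\epsilon^{-2}$ for every $\beta\in(0,1)$. Three-dimensional examples show that no convex combination of the iterates has a better exponent.

## 2 Algorithm

Fix $0<\beta<1$. Write $q=1+\beta$, $p=q/\beta$ and $h=1-\gamma\in(0,1]$. Let $\Phi(x)=\operatorname{sign}(x)|x|^\beta$, applied elementwise. Starting from $m_0=0$, PowerStep computes
$$g_t=\nabla f(\theta_{t-1}),\qquad m_t=\gamma m_{t-1}+g_t,\qquad \theta_t=\theta_{t-1}-\eta\,\Phi(m_t).\tag{1}$$

### 2.1 Slope Speed and Resonance

The following heuristic predicts the exponent. The proofs do not rely on it.

On a scalar quadratic of curvature $L$, an oscillation with half-period $n$ has gradient amplitude of order $(\eta Ln^q)^{1/(1-\beta)}$. One sign change of the buffer can add a fraction $n^{-q}$ of its energy, while friction removes a fraction $hn$. Oscillations can therefore persist up to $n\approx h^{-1/(1+q)}$. Keeping their gradients below $\epsilon$ requires
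$$\eta L\lesssim h^{q/(1+q)}\epsilon^{1-\beta}.$$
On a slope of size $\epsilon$, the speed $\eta(\epsilon/h)^\beta$ is then at most of order $h^{-a}\epsilon/L$, where
$$a=\beta-\frac{q}{1+q}=\frac{\beta^2+\beta-1}{2+\beta}.\tag{2}$$

### 2.2 Relation to Prior Methods

At $\gamma=0$, (1) is Powerball (Yuan et al., 2019). With momentum it is a form of Hamiltonian descent with power kinetic energy (Maddison et al., 2018), and we adopt that energy viewpoint.

Step-size resonance is a known artifact of symplectic integrators (Schlick et al., 1998). The preprint arXiv:2612.10227 uses Verlet energies and weakly damped periodic orbits for Euclidean heavy ball beyond quadratics. In our setting the optimizer supplies the nonlinearity, and the order of its singularity determines the rate.

Our averaging estimate follows Okamura et al. (2024). Our shooting argument is in the style of Ważewski's principle. Building an objective by interpolation through prescribed iterates follows Cartis et al. (2010).

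## 3 Complexity Analysis

**Assumption 1 (Smoothness and gap).** The function $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable, $f(\theta_0)-\inf f\le\Delta$, and
$$\|\nabla^2f(x)\|_{p\to q}\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|_{p\to q}\le\rho\|x-y\|_p.$$

**Assumption 2 (Exact updates).** The run follows (1), without noise, weight decay, clipping or quantization. The constants $\eta>0$ and $\gamma\in[0,1)$ may depend on $\beta,L,\rho,\Delta,\epsilon$, but not on the instance.

The dimension is arbitrary, and we do not assume bounded gradients. Let $N_\gamma(\epsilon)$ be the least $T$ for which some $\eta$ guarantees $\min_{t\le T}\|g_t\|_q\le\epsilon$ on every **convex** instance satisfying Assumption 1. Put $X=L\Delta/\epsilon^2$.

**Theorem 1 (Tight dependence on momentum).** Fix $L,\Delta>0$ and $\rho\ge0$. Under Assumptions 1–2, there are $c,C>0$ depending only on $\beta$ such that the following hold for all sufficiently small $\epsilon$.

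1. For every $\gamma\in[0,1)$, we have $N_\gamma(\epsilon)\ge c\min\{h^aX,\;X^{q/(1-\beta)}\}$. The hard instances are diagonal quadratics.
2. If $h\ge X^{-\beta/100}$, then $c\,h^aX\le N_\gamma(\epsilon)\le C\,h^aX$.

The second part covers every fixed $\gamma$. At $\beta=0.1$ the factor $h^a$ is about $(1-\gamma)^{-0.42}$, which grows with momentum.

**Corollary 1 (Golden-ratio threshold).** In the setting of Theorem 1, if $\beta\le(\sqrt5-1)/2$, then $\min_\gamma N_\gamma(\epsilon)=\Theta(X)$. The same order holds without convexity. If $\beta>(\sqrt5-1)/2$, then $\min_\gamma N_\gamma(\epsilon)=O(X^{1-a\beta/100})=o(X)$.

At the cost of a second vector, one can maintain the average $\bar\theta_t=\gamma\bar\theta_{t-1}+h\theta_{t-1}$, with $\bar\theta_0=\theta_0$.

**Theorem 2 (Tight nonconvex complexity with averaging).** Fix $L,\rho,\Delta>0$ and let $T_*=\epsilon^{-2+1/(4p)}$. Under Assumptions 1–2, there are $c,C>0$ depending only on $\beta,L,\rho,\Delta$ such that the following hold for all sufficiently small $\epsilon$.

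1. Some $\eta,\gamma$ and $T\le CT_*$ give $T^{-1}\sum_{t=1}^T\|\nabla f(\bar\theta_t)\|_q\le\epsilon$ on every instance.
2. For every $\eta,\gamma$, there is an instance in $\mathbb R^3$ with $\|\nabla f\|_q>\epsilon$ throughout the convex hull of $\{\theta_t:t\le cT_*\}$.

Appendix A proves the upper bounds. Appendix B proves the lower bounds and the corollary.

## 4 Discussion and Conclusion

At $\beta=0.1$, the noiseless guarantee of Lu et al. corresponds to $\epsilon^{-2.2}$ iterations. Under Assumptions 1–2, the best possible order is $\epsilon^{-2}$ for the iterates and $\epsilon^{-2+1/44}$ for their averages. Thus any gain in order from momentum at this exponent requires an output other than the iterates themselves.

Two questions remain above the threshold. We have not found the best exponent of $\epsilon$ for the iterates, and our acceleration result for the iterates requires convexity.

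## References

- C. Cartis, N. Gould and P. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- *Heavy-ball acceleration beyond quadratics via Verlet energies.* arXiv:2612.10227, 2026.
- M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
- Y. Lu, D. Fan, S. Zhang and Y. Tian. PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent. arXiv:2605.10335, 2026.
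- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
- K. Okamura, N. Marumo and A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100, 2024.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- T. Schlick, M. Mandziuk, R. Skeel and K. Srinivas. Nonlinear resonance artifacts in molecular dynamics simulations. *J. Comput. Phys.*, 1998.
- Y. Yuan, M. Li, J. Liu and C. Tomlin. On the Powerball method: Variants of descent methods for accelerated optimization. *IEEE Control Systems Letters*, 2019.

## A Complete Upper-Bound Proofs

In both appendices, constants depend only on $\beta$ unless stated otherwise. Gradients and momenta are measured in $\ell_q$, and displacements in $\ell_p$. Replacing $f$ by $Af(B\,\cdot)$, with $A,B>0$, maps runs of (1) to runs with the same $\gamma$ and a rescaled $\eta$.

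Put $u_t=\Phi(m_t)$, $v_t=m_t-m_{t-1}$ and $w_t=g_{t+1}-g_t$. Then
$$g_t=v_t+hm_{t-1},\qquad v_{t+1}=\gamma v_t+w_t,\qquad g_t+g_{t+1}=2hm_t+v_{t+1}+\gamma v_t.\tag{3}$$
Lemma 1 of Lu et al. gives
$$\langle m,\Phi(m)\rangle=\|m\|^q,\qquad \|\Phi(m)\|_p=\|m\|^\beta,\qquad \|\Phi(x)-\Phi(y)\|_p\le2\|x-y\|^\beta.$$

**Proof idea.** We first bound the discretization error in the kinetic energy. One energy identity then controls the buffer. For convex objectives, a second identity controls its increments, and hence the gradients.

### A.1 Discretization Error

Let $k(x)=|x|^q/q$ and
$$\mathcal E(x,y)=k(y)-k(x)-\tfrac12(\Phi(x)+\Phi(y))(y-x).$$
For $(x,y)\ne(0,0)$,
$$|\mathcal E(x,y)|\le C|y-x|^3(|x|+|y|)^{\beta-2}.\tag{4}$$
This is the trapezoid error bound when $|y-x|\le\max(|x|,|y|)/2$. Otherwise it follows from homogeneity.

**Lemma 1 (Error over a window).** Real numbers $x_0,\dots,x_n$ with increments $v_1,\dots,v_n$ satisfy
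$$\sum_{t=1}^n|\mathcal E(x_{t-1},x_t)|\le C\mathcal V^q,\qquad \mathcal V=\max_t|v_t|+\sum_{t<n}|v_{t+1}-v_t|.$$

*Proof.* Split the sequence into maximal monotone runs. By (4), a step of length $v$ contributes at most $C\int v^2(|\xi|+v)^{\beta-2}d\xi$, integrated over that step. The integrand increases with $v$. A run whose longest step is $V$ therefore contributes at most
$$C\int_{\mathbb R}V^2(|\xi|+V)^{\beta-2}d\xi=O(V^q).$$
Successive runs have increments of opposite signs, so their values of $V$ sum to at most $\mathcal V$. Finally, $\sum V^q\le(\sum V)^q$. ∎

For a window $I$ of $n$ consecutive times, let $\Lambda_I$ be the sum of $\mathcal V^q$ over the coordinates of $(v_t)_{t\in I}$. Define
$$W_N=\sum_{t=1}^N\langle v_{t+1}+\gamma v_t,u_t\rangle.$$
Reindex the first term and use
$$u_{t-1}+\gamma u_t=\tfrac{1+\gamma}2(u_t+u_{t-1})-\tfrac h2(u_t-u_{t-1}).$$
If the windows cover $1,\dots,N$, then Lemma 1 and $\langle v_t,u_t-u_{t-1}\rangle\le2\|v_t\|^q$ give
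$$W_N\ge\tfrac{1+\gamma}q(\|m_N\|^q-\|m_0\|^q)+\langle v_{N+1},u_N\rangle-\langle v_1,u_0\rangle-C(1+hn)\sum_I\Lambda_I.\tag{5}$$
This inequality does not require $m_0=0$.

### A.2 Momentum Bound

In the rest of Appendix A, $X$ is a free large parameter. Rescale the instance to have smoothness $1$ and gap at most $X$. Gradients are multiplied by $\sqrt{X/(L\Delta)}$. The Hessian constant becomes $\varrho=\rho_0/\sqrt X$, where $\rho_0=\rho\sqrt\Delta L^{-3/2}$. In these units, choose
$$\omega=h^{1/(1+q)},\qquad\eta=\omega^q.$$
Write $K_t=\eta\|m_t\|^q$. The step length is $s_t=\|\theta_t-\theta_{t-1}\|=\omega K_t^{1/p}$.

**Lemma 2 (Total kinetic energy).** If $X\ge X_0(\beta,\rho_0)$ and $T\le2X/h$, then $\sum_{t\le T}K_t\le CX/h$. Convexity is not needed.

*Proof.* Let $F_N=f(\theta_N)-\inf f$. The trapezoid rule for $f$ and (3) give
$$F_N+h\sum_{t\le N}K_t+\tfrac\eta2W_N\le X+\varrho\sum_{t\le N}s_t^3.\tag{6}$$

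Extend $m_t$ by zero to negative times, and put $w_0=g_1$. Tile backward from $N$ with windows of length $n=\lceil A/\omega\rceil$, where $A\ge2$ is a large constant.

On a window, a coordinate of $m_t$ differs from the affine sequence with its initial slope by at most $n\sum|v_{t+1}-v_t|$. The slope of an affine sequence is at most $C/n$ times its mean absolute value. Hölder's inequality therefore gives
$$\Lambda_I\le Cn^{-1-q}\sum_{t\in I}\|m_t\|^q+Cn^\beta\sum_{t,t+1\in I}\|v_{t+1}-v_t\|^q.$$
Here $v_{t+1}-v_t=w_t-hv_t$, and $hv$ is a convolution of $w$ with nonnegative weights of sum at most one. Hence
$$\sum_{t<N}\|v_{t+1}-v_t\|^q\le2^q\sum_{t=0}^{N-1}\|w_t\|^q.$$
Also $\|w_0\|^2\le2X$, and $\|w_t\|^q\le\omega^qK_t^\beta$ for $t\ge1$. Since $(1+hn)n^{-1-q}\le2h/A$, we can fix $A$ so that the error term in (5), multiplied by $\eta/2$, is at most
$$\tfrac h8\sum K_t+Ch\sum K_t^\beta+CX.$$
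For the boundary term, $\|g_{N+1}\|^2\le2F_N$ gives
$$\tfrac\eta2\langle v_{N+1},u_N\rangle\ge-\tfrac h2K_N-\tfrac12F_N-\tfrac14s_N^2.$$

Suppose that $\varrho K_t^{1/p}\le1$ for all $t\le N$. Then $\varrho s_t^3\le hK_t^{2/p}$. Because $\beta<1$ and $2/p<1$,
$$CK^\beta+K^{2/p}\le K/8+C',\qquad s_N^2/4\le K_N/8+C'.$$
Substituting into (6) yields
$$\tfrac12F_N+\tfrac18K_N+\tfrac h4\sum_{t\le N}K_t\le C(X+hN)\le3CX.$$
It follows that $K_{N+1}^{1/q}\le K_N^{1/q}+\sqrt{2F_N}=O(X^{1/q})$. Thus $\varrho K_{N+1}^{1/p}=O(\rho_0X^{1/p-1/2})$, which is at most one for large $X$ because $p>2$. The same estimate holds at $N=0$, so induction completes the proof. ∎

### A.3 Proof of the Upper Bound in Theorem 1

Let $f$ be convex, $h\ge X^{-1/100}$ and $T=\lceil h^aX\rceil$. Since $|a|<1$ and $\eta=h^{\beta-a}$, Lemma 2 gives
$$T^{-1}\sum_{t\le T}\|m_t\|^q\le Ch^{-q}.$$

**Choosing a block.** Keep the window length $n$, and let $M\asymp h^{-8}$ be a multiple of $n$. For large $X$ we have $T\ge2M+4$. Averaging over starting times gives a block which, after shifting indices, satisfies
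$$\sum_{t\in\{0,1,M,M+1\}}\|m_t\|^q+\frac1M\sum_{t=0}^M\|m_t\|^q\le Ch^{-q}.\tag{7}$$
Every step in the block has length at most $s=CM^{1/2}/h=O(h^{-5})$. Let $H\succeq0$ be the Hessian at its first point. Then, for large $X$,
$$w_t=-\eta Hu_t+e_t,\qquad \|e_t\|\le\varrho Ms^2\le h^7\qquad(1\le t\le M).$$

**Bounding the error by the increments.** Tile $1,\dots,M$ with windows. On a window $I$, let $\bar w$ be the first value of $w_t$, and put $B_I=n^{-1}\sum_I\|v_t\|^q$. We have
$$v_{t+1}-v_t=\bar w+(w_t-\bar w-hv_t).$$
So each coordinate of $v_t$ is affine, up to a remainder whose maximum and variation are at most $\sum_I(|w_t-\bar w|+h|v_t|)$. The maximum and variation of an affine sequence are at most a constant times its mean absolute value. Using $hn\le C$, we obtain
$$\Lambda_I\le CB_I+Cn^\beta\sum_I\|w_t-\bar w\|^q.$$
Hölder continuity of $\Phi$ gives $\|w_t-\bar w\|\le2\eta(nB_I^{1/q})^\beta+2h^7$. Since $\eta n^q\le C$, this implies $\Lambda_I\le C(B_I+1)$. Now (5), (7) and $\eta/n\le Ch$ give
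$$-\eta W_M\le Ch\sum_{t=1}^M(\|v_t\|^q+1).\tag{8}$$

**The second energy.** Define $y_1=0$ and $y_{t+1}=\gamma y_t+\eta u_t$. By (3), $v_t=-Hy_t+r_t$, where $r_1=v_1$ and $r_{t+1}=\gamma r_t+e_t$. Hence $\sum_{t\le M+1}\|r_t\|\le Ch^{-2}$.

Writing $|y|_H^2=\langle y,Hy\rangle$, we have
$$|y_{t+1}|_H^2-\gamma^2|y_t|_H^2=\eta\langle H(y_{t+1}+\gamma y_t),u_t\rangle.$$
Summation gives
$$h\sum_{t=1}^M|y_t|_H^2\le-\eta W_M+2s\sum_{t\le M+1}\|r_t\|\le-\eta W_M+ChM.$$
Because $H\succeq0$ and $\|H\|_{p\to q}\le1$, Cauchy–Schwarz for the form $H$ gives $\|Hy\|^2\le|y|_H^2$. Combining this with (8) and $\sum\|r_t\|^2\le CM$ yields
$$\sum_{t=1}^M\|v_t\|^2\le C\sum_{t=1}^M(\|v_t\|^q+1).$$

Since $q<2$, the block average of $\|v_t\|^2$ is $O(1)$. By (3) and (7), some gradient in the block has norm at most a constant $C_*\ge1$. In the original units its norm is at most $C_*\sqrt{L\Delta/X}$. Taking $X=C_*^2L\Delta/\epsilon^2$ proves the bound. ∎

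### A.4 Proof of the Upper Bound in Theorem 2

Take $T=\lceil X/h\rceil$, so that the average of $K_t$ is $O(1)$ by Lemma 2. Set $\theta_j=\theta_0$ for $j<0$. Then $\bar\theta_t=\sum_{j\ge0}h\gamma^j\theta_{t-1-j}$, and the same weighted average of gradients equals $hm_t+\gamma^tg_1$. Taylor expansion at $\theta_{t-1}$ and Jensen's inequality give
$$\|\nabla f(\bar\theta_t)\|\le h\|m_t\|+\gamma^t\|g_1\|+\varrho\sum_{j\ge0}h\gamma^j\|\theta_{t-1-j}-\theta_{t-1}\|^2.$$
We have $\sum_t\|\theta_{t-1-j}-\theta_{t-1}\|^2\le j^2\sum_ts_t^2$ and $\sum_jh\gamma^jj^2\le2/h^2$. Also $h\|m_t\|=\eta K_t^{1/q}$ and $s_t/h=K_t^{1/p}/\eta$. Therefore
$$\frac1T\sum_{t\le T}\|\nabla f(\bar\theta_t)\|\le C\big(\eta+X^{-1/2}+\rho_0X^{-1/2}\eta^{-2}\big).$$

Choose $h$ so that $\eta=X^{-1/6}$. In the original units the right side is at most $C(1+\rho_0)\sqrt{L\Delta}\,X^{-2/3}$. A sufficiently large multiple of $\epsilon^{-3/2}$ is thus a valid choice of $X$. It gives $T=O(X^{1+(1+q)/(6q)})=O(T_*)$. ∎

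## B Complete Lower-Bound Proofs

### B.1 Locked Oscillations

Let $U(z,b)=k(z)+\zeta k(z+b)+\zeta k(z-b)$, and write $U'=\partial_zU$. For $t\ge1$, consider
$$z_{t+1}-(1+\gamma)z_t+\gamma z_{t-1}=-\kappa n^{-2}U'(z_t,b_t),\qquad z_0=0,\quad b_t=b(1-\gamma^t).\tag{9}$$
Theorem 1 needs only $b=0$, where $U'=(1+2\zeta)\Phi$. Theorem 2 also uses $b>0$.

**Lemma 3 (Long oscillations).** There are positive constants $c_0,\zeta,\bar b$ and an integer $n_0\ge2$ with the following property. If $n\ge n_0$ is an integer, $hn^{1+q}\le c_0$, $0\le b\le\bar b$ and $\kappa=1$, then (9) has a solution such that:

1. $|z_t|+n|z_t-z_{t-1}|\le C$ for all $t\ge1$.
2. $n|z_t-\gamma z_{t-1}|\ge c$ whenever $\operatorname{dist}(t/n,\frac12+\mathbb Z)\ge\frac18$.
3. If also $hn^{1+q}\ge c_0/2$, then $\sum_{t\in I}|z_t|^{\beta-1}\le Cn$ for every window $I$ of length $n$ after time $n^2$.

*Proof.* Put $\nu=n^{-\beta/2}$ and $\delta=hn^{1+q}\le c_0\le1$. Here $o(1)$ denotes a quantity tending uniformly to zero as $n\to\infty$ and $\zeta,\bar b\to0$.

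**Step 1: phase and frequency.** The equation $z''=-U'(z,b)$ conserves $E=P^2/2+U(z,b)$, where $P=z'$. Let $1/\Omega$ be the half-period of an orbit. Let $\vartheta\in\mathbb R/2\mathbb Z$ be $\Omega$ times the time since its last upward zero.

At $\zeta=0$, homogeneity gives $\Omega\propto E^{1/2-1/q}$, so $\partial_E\Omega<0$. We work near the orbit with $\Omega=1$, and call its speed at zero $P_*$.

There, $\Omega$ and $\vartheta$ are $C^1$ functions of $(z,P,\zeta,b)$ for small $\zeta,b$. Indeed, near $z=0$ the speed is bounded below, and travel times are integrals of $(2(E-U))^{-1/2}$ with $U\in C^1$. Elsewhere the differential equation is smooth. Moreover, $|z|\asymp\operatorname{dist}(\vartheta,\mathbb Z)$, and $P$ vanishes only at half-integer phases.

**Step 2: comparison with the flow.** Put $F_t=U'(z_t,b_t)$, $V_t=n(z_{t+1}-z_t)$ and $P_t=V_t+F_t/(2n)$. Recurrence (9) becomes
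$$z_{t+1}=z_t+\frac{P_t}n-\frac{F_t}{2n^2},\qquad P_{t+1}=P_t-\frac{F_t+F_{t+1}}{2n}-hV_t.\tag{10}$$
Let $d_t=1+n\operatorname{dist}(z_t,\{0,\pm b_t\})$. One step of (10) differs from the time-$1/n$ flow with $b_t$ frozen by
$$O(n^{-q}d_t^{\beta-2}+n^{-1-q}).$$

To check this, treat the three terms of $U'$ separately. A term whose argument is within $C/n$ of zero is $O(n^{-\beta})$ throughout the step. Any other term has trapezoid error $O(n^{-3}(d_t/n)^{\beta-2})$. The position error is $O(n^{-2-\beta})$ by Hölder continuity. This error, friction and the change $|b_{t+1}-b_t|\le h\bar b$ contribute $O(n^{-1-q})$.

Evaluate $E_t,\Omega_t,\vartheta_t$ at $(z_t,P_t,b_t)$, and lift the phase to $\mathbb R$. Each local error is $o(1/n)$, so an orbit starting near the reference orbit stays near it for $n$ steps. It makes a bounded number of passages through the singular points, with steps of order $1/n$. Thus $\sum d_t^{\beta-2}=O(1)$ over these steps. For $0\le i\le n$, it follows that
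$$\Omega_{t+i}=\Omega_t+O(n^{-q}),\qquad \vartheta_{t+i}=\vartheta_t+i\Omega_t/n+O(n^{-q}).\tag{11}$$

**Step 3: the half-period map.** For $j\ge1$, set
$$t_j=jn-\lfloor n/2\rfloor,\qquad \phi_j=n\vartheta_{t_j}-t_j,\qquad Y_j=n(\Omega_{t_j}-1)/\nu.$$
Suppose $|\phi_j|\le1/2$ and $|Y_j|\le1$. By (11), $n\vartheta_t-t=\phi_j+O(\nu)$ on $[t_j,t_{j+1}]$. For each fixed integer $i$, this gives
$$nz_{jn+i}=(-1)^jP_*(i+\phi_j)+o(1).$$
Expanding the squares in (10) yields
$$E_{t+1}-E_t=\mathcal E(z_t,z_{t+1})+\zeta\sum_\pm\mathcal E(z_t\pm b_t,z_{t+1}\pm b_{t+1})+\frac{F_{t+1}^2-F_t^2}{8n^2}-hV_t^2+O(h/n+\zeta h).$$

Sum over $t_j\le t<t_{j+1}$. By (4), the first term at $t=jn+i$ is $O(n^{-q}(1+|i|)^{\beta-2})$, so dominated convergence applies. The second term totals $O(\zeta n^{-q})$, and the third telescopes. The mean of $V_t^2$ tends to a constant $Q>0$. Hence
$$E_{t_{j+1}}-E_{t_j}=n^{-q}\big(P_*^qJ(\phi_j)-Q\delta+o(1)\big),\qquad J(\phi)=\sum_{i\in\mathbb Z}\mathcal E(i+\phi,i+1+\phi).$$
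The change in $b_t$ affects $\Omega$ by a further $O(\bar bn^{-q})$. Since $\partial_E\Omega<0$, we obtain
$$\phi_{j+1}=\phi_j+\nu(Y_j+o(1)),\qquad Y_{j+1}=Y_j+\nu(G(\phi_j)+o(1)),\tag{12}$$
where $G=-c'J+c''\delta$ for constants $c',c''>0$.

Reflection gives $J(0)=0$. The terms $i=-1,0$ of $J$ sum to $-\Phi(\phi)$ plus a smooth function. The other terms have derivatives $O(|i|^{\beta-3})$. Thus $J+\Phi$ is Lipschitz on $[-1/2,1/2]$. Since $\Phi'(\phi)\to\infty$ as $\phi\to0$, the function $G$ is strictly increasing on $[-3\alpha,3\alpha]$ for some constant $\alpha\le1/8$.

For small $c_0$, $G$ has a zero $\phi_*(\delta)$ in this interval. Its modulus increases strictly from $0$ as $\delta$ increases. Fix $c_0$ so that $|\phi_*(c_0)|$ is a sufficiently small multiple of $\alpha^2$, and put $r=|\phi_*(c_0/2)|/4$. Then choose $\zeta,\bar b,n_0$ to make the errors in (12) small enough for the next step.

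**Step 4: shooting.** Write $x=\phi-\phi_*(\delta)$ and $R=|x|+|Y|$. Define the open sets
$$\mathcal K^\pm=\{\pm x>0,\ \pm Y>0,\ R>r\}.$$
On $R\le2\alpha$, the function $G$ has the sign of $x$. It is bounded away from zero when $|x|\ge r/2$, uniformly in $\delta$. In this region, (12) has two consequences.

First, each $\mathcal K^\pm$ is forward invariant. A coordinate of modulus at least $r/2$ keeps its sign for one step. If its modulus is smaller, the other coordinate exceeds $r/2$ and pushes it away from zero. In both cases $R$ increases.

Second, suppose two successive points lie outside $\mathcal K^+\cup\mathcal K^-$. If $R_j>r$, then $x_jY_j\le0$, so $R_j=|x_j-Y_j|$, and $|x-Y|$ decreases by at least $c\nu$. Thus
$$R_{j+1}\le\max\{r,R_j-c\nu\}\quad\text{if }R_j>r,\qquad R_{j+1}\le2r\quad\text{if }R_j\le r.\tag{13}$$

Parametrize $z_1>0$ by $\Omega_0=1+\nu Y_0/n$, with $Y_0\in[-\alpha,\alpha]$. Then $\vartheta_0=0$, and (11) gives $(\phi_1,Y_1)=(0,Y_0)+O(\nu)$. By (13), $R_j\le3\alpha/2$ until the orbit enters one of the two sets.

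Let $A^\pm$ consist of the values $Y_0$ whose orbit enters $\mathcal K^\pm$ first. These sets are disjoint, and they are relatively open by continuity and forward invariance.

They also contain $\pm\alpha$, respectively. Starting there, $x_j$ acquires the sign of $Y_0$ within $O(1+|\phi_*|/(\alpha\nu))$ steps. During this time $Y_j$ changes by less than $\alpha/2$, by the choice of $c_0$.

Since an interval is connected, some $Y_0$ belongs to neither set. Its orbit satisfies $\vartheta_t=t/n+O(1/n)$ and $\Omega_t=1+o(1)$ for all $t$. This proves claims 1 and 2, because $n(z_t-\gamma z_{t-1})=P_t+O(1/n)$.

By (13), $R_j\le2r$ after $O(1/\nu)$ steps. If $\delta\ge c_0/2$, then $2r\le|\phi_j|\le3\alpha$ from that point on. Hence $|z_{jn+i}|\ge c(1+|i|)/n$ on $[t_j,t_{j+1}]$. Summation proves claim 3. ∎

Set $h_0=c_0(2n_0)^{-1-q}$.

**Lemma 4 (Short oscillations).** After decreasing $\bar b$, all three conclusions of Lemma 3 also hold for every $h\ge h_0$, with $n=1$ and $\kappa=2(1+\gamma)/(1+2\zeta)$.

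*Proof.* It suffices to find a solution with $c\le y_t\le C$ for $t\ge1$, where $y_t=(-1)^{t-1}z_t$. At $b=0$,
$$y_{t+1}=2(1+\gamma)\Phi(y_t)-(1+\gamma)y_t-\gamma y_{t-1}.$$
The fixed point $1$ has characteristic polynomial $\xi^2+(1+\gamma)(1-2\beta)\xi+\gamma$. Both roots lie inside the unit disk, so the point is attracting. If $\gamma=0$, take $y_1=1$.

If $\gamma>0$, the map $(y_0,y_1)\mapsto(y_1,y_2)$ is a homeomorphism that multiplies area by $\gamma$. The component $\mathcal B$ of the basin containing $(1,1)$ is mapped onto itself. It therefore has infinite area.

The subset of $\mathcal B$ on which all $y_t$, $t\ge0$, are positive is nonempty and open. It is bounded, because $y_2>0$ forces $\gamma y_0+(1+\gamma)y_1<2(1+\gamma)y_1^\beta$. So it has a boundary point in $\mathcal B$. The orbit of that point is nonnegative, tends to $1$ and contains a zero. Shift time to its last zero.

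This orbit reaches, in finite time, a small closed neighborhood of $(1,1)$ that is mapped into its own interior. That property and the positivity of the preceding terms persist under small changes of $\gamma$ and for small $b$. Compactness of $[0,1-h_0]$ gives uniform constants. ∎

**Lemma 5 (A quadratic trap).** There are constants $C_1$ and $c_1\le1$ with the following property. If $0<V\le c_1$ and
$$C_1h^{q/(1+q)}V^{1-\beta}\le\eta\le c_1V^{-q},$$
then some diagonal convex quadratic in dimension at most two has smoothness at most $1$, gap at most $1$, and $\|g_t\|>V$ for every $t$.

*Proof.* On $\lambda x^2/2$, the substitution $m_t=Zz_t$ gives (9) with $b=0$, provided
$$\eta\lambda Z^{\beta-1}=\kappa(1+2\zeta)n^{-2},\qquad x_0=Zz_1/\lambda.$$
Take $Z=AnV$, with the constant $A$ large enough that claim 2 of Lemma 3 gives $|g_t|>V$. Then $\lambda\asymp V^{1-\beta}/(\eta n^q)$, and the gap is $O(\eta n^qV^q)$.

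If $h\ge h_0$, use Lemma 4. Large $C_1$ and small $c_1$ give the required bounds.

If $h<h_0$, take the least $n\ge n_0$ with $\eta n^q\ge BV^{1-\beta}$, where $B$ is a large constant. Either $n=n_0$, or $n^q\le4BC_1^{-1}h^{-q/(1+q)}$. For large $C_1$, both cases give $h(2n)^{1+q}\le c_0$.

Use two coordinates, with half-periods $n$ and $2n$. If $t/(2n)$ is within $1/8$ of a half-integer, then $t/n$ is within $1/4$ of an integer. So claim 2 applies to at least one coordinate at every time. The curvatures sum to $O(1/B)$. The gap is $O(\max\{n_0^qc_1,BV^2\})$, which is at most one for small $c_1$. ∎

### B.2 Proof of the Lower Bound in Theorem 1 and of Corollary 1

Rescale to $L=\Delta=1$, so that $X=\epsilon^{-2}$. There are three ranges of $\eta$.

**Small steps: $\eta\le C_1h^{q/(1+q)}\epsilon^{1-\beta}$.** Take $f(x)=\epsilon^2x^2$ and $x_0=1/\epsilon$, so $g_1=2\epsilon$. While the gradient stays positive, it decreases and $0<m_t\le2\epsilon/h$. Each step lowers it by at most
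$$2\epsilon^2\eta(2\epsilon/h)^\beta\le4C_1\epsilon^3h^{-a}.$$
Reaching $\epsilon$ therefore takes $\Omega(h^aX)$ steps.

**Intermediate steps.** Up to $\eta=c_1\epsilon^{-q}$, Lemma 5 with $V=\epsilon$ gives a run that never succeeds.

**Large steps: $\eta>c_1\epsilon^{-q}$.** Take $f=\lambda\|\theta\|_2^2/2$, with $\lambda=12\epsilon^2/c_1$ and $d=\lfloor\lambda^{-q/(1-\beta)}\rfloor$. Its smoothness is $\lambda d^{(1-\beta)/q}\le1$.

Consider one coordinate with $g_1>0$, for as long as $|g_t|\le2\epsilon$. In this range $\eta\lambda(|g_t|/2)^\beta\ge3|g_t|$. Induction then gives
$$\tfrac12\le m_t/g_t\le1,\qquad g_{t+1}/g_t\le-2.$$
For each $j\le d$, continuity provides an initial value with $\max_{t\le j}|g_t|=2\epsilon$. The growth estimate shows that $|g_j|=2\epsilon$ and $|g_1|\le2^{2-j}\epsilon$.

Assign that initial value to coordinate $j$. The total gap is at most $\sum_j4^{2-j}\epsilon^2/(2\lambda)\le1$. Each of the first $d=\Omega(X^{q/(1-\beta)})$ gradients has norm greater than $\epsilon$.

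This proves part 1. If $h\ge X^{-\beta/100}$, then $h^aX\le X^{q/(1-\beta)}$, which gives the lower bound in part 2. ∎

For Corollary 1, note that $a\le0$ exactly when $\beta\le(\sqrt5-1)/2$. In that case, part 1 gives $\Omega(X)$ for every $\gamma$. Conversely, take $\gamma=0$ and $\eta=\epsilon^{1-\beta}/L$. Without convexity, every step with $\|g_t\|\ge\epsilon$ decreases $f$ by at least
$$\eta\|g_t\|^q-\tfrac L2\eta^2\|g_t\|^{2\beta}\ge\frac{\epsilon^2}{2L}.$$
If $a>0$, apply part 2 with $h=X^{-\beta/100}$. ∎

### B.3 Nonconvex Constructions

Call a function *regular* if its gradient and Hessian have Lipschitz constants $O(1)$.

**Lemma 6 (Slow dissipation).** For all $\eta,h,T$, there is a regular instance in $\mathbb R^2$ with gap $O(1+hT)$ and $\|\nabla f(\theta_t)\|\ge1/2$ for $t\le T$. If $\eta\ge1/4$, the gap is $O(1)$.

*Proof.* Let $\tau=\eta^{1/q}$. In one coordinate, put $\mu_t=-\tau m_t$ and $G_t=-g_t$. Then
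$$\mu_t=\gamma\mu_{t-1}+\tau G_t,\qquad x_t=x_{t-1}+\tau\Phi(\mu_t).$$
We prescribe $G_t$ and construct $f$ with $-f'(x_{t-1})=G_t$.

If $\eta\ge1/4$, take $G_t=1$. The iterates are at least $1/4$ apart. Place around each one a translate of a fixed smooth bump with slope $-1$ at its center, with disjoint supports.

Otherwise $\tau\le1/2$. If $h\ge\tau/100$, take $f(x)=-x$. Each step is at most $\tau(\tau/h)^\beta=O(h)$. Flatten $f$ over a unit interval beyond $x_T$.

In the remaining case, use two separable coordinates. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $G_t=G(t\tau)$, where
$$G(r)=16\chi(r)+(1-\chi(r))(16h/\tau+S(r)).$$
Take $S=\sin$ in one coordinate and $S=\cos$ in the other. At every time, one of the two forces has modulus at least $1/2$.

For $t\ge t_1=\lfloor1/\tau\rfloor$, the terms without $S$ contribute between $7$ and $48$ to $\mu_t$. By Abel summation, the term with $S$ contributes at most $\tau/\sin(\tau/2)\le3$ in modulus. Thus $\mu_t\asymp1$.

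The spacings $\ell_t=x_t-x_{t-1}$ then satisfy $\ell_t\asymp\tau$ and $\ell_{t+1}-\ell_t=O(\tau^2)$. So the secant slopes $D_t=(G_{t+1}-G_t)/\ell_t$ satisfy $D_t=O(1)$ and $D_t-D_{t-1}=O(\tau)$.

Set $-f'=16$ up to $x_{t_1-1}$. On each later interval $[x_{t-1},x_t]$, use the cubic Hermite interpolant with values $G_t,G_{t+1}$ and slopes $D_{t-1},D_t$. The resulting $f$ is regular, and
$$f(x_{t-1})-f(x_t)=\tfrac12\ell_t(G_t+G_{t+1})+O(\tau^3)=\tfrac12\mu_t^\beta(\mu_{t+1}-\mu_{t-1})+O(h+\tau^3).$$
By reindexing and (4), the main terms up to time $t$ sum to $O(1+t\tau^3)$.

Add to $f$, across each of these intervals, a smooth upward step of height $C\tau^3$ that is flat at both ends. This preserves regularity and all gradients at the iterates. For large $C$, the decrease of $f$ up to $x_T$ is now at most $O(1+hT)$. Flatten $f$ beyond $x_T$. ∎

**Lemma 7 (Excluding all averages).** Suppose a regular instance in $\mathbb R^2$ has $\|\nabla f(\theta_t)\|\ge c$ for $t\le T$. Then a regular instance in $\mathbb R^3$, with gap larger by at most one, has gradient norm at least $c'$ on the convex hull of its iterates up to time $T$.

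*Proof.* The gradient has norm at least $c/2$ within some constant distance $r$ of these iterates. Mollifying an indicator gives $\chi:\mathbb R^2\to[0,1]$ that vanishes at the iterates and equals one at distance at least $r$. Its first three derivatives are $O(1)$.

Use $f(x)+\chi(x)\sin y$, starting at $y=0$. On that plane the gradient is $(\nabla f(x),\chi(x))$. The run therefore stays in the plane up to time $T$, and the gradient norm is bounded below on the entire plane. ∎

### B.4 Proof of the Lower Bound in Theorem 2

It suffices to construct, for every $\eta,h$, a regular instance with gap $O(1)$ and gradient norm $\Omega(\epsilon)$ on the hull of the iterates up to $T_*$. Multiplying $f$ and $\epsilon$ by constants then gives the stated $L,\rho,\Delta$.

If $\eta\ge1/4$, apply Lemmas 6 and 7. If $C_1h^{q/(1+q)}\le\eta<1/4$, apply Lemma 5 with $V=c_1$, followed by Lemma 7.

If $h\le h_*:=\epsilon^{(1+q)/(4q)}$, apply Lemmas 6 and 7 with step size $\eta\epsilon^{\beta-1/2}$. Replace the resulting $f$ by $\epsilon^{3/2}f(\cdot/\sqrt\epsilon)$. It remains regular and has gradient norm $\Omega(\epsilon)$ on the hull. Its gap is $O(\epsilon^{3/2}(1+h_*T_*))=O(1)$.

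It remains to treat $h>h_*$ and $\eta<C_1h^{q/(1+q)}$. Take $n=1$ if $h\ge h_0$, and $n=\lfloor(c_0/h)^{1/(1+q)}\rfloor$ otherwise. In the second case $hn^{1+q}\ge c_0/2$. In both cases,
$$h\asymp n^{-1-q},\qquad n=O(\epsilon^{-1/(4q)}).$$
With $\kappa$ from Lemma 3 or 4, define $Z$ by $\eta Z^{\beta-1}=\kappa n^{-2}$. Then $Z/n=O(1)$. Put $\xi=\zeta^{1/q}$ and $b=\epsilon/(h\xi Z)$, and consider the tilted valley
$$f(x)=\tfrac12(x_1+\xi x_2+\xi x_3)^2+\epsilon(x_2-x_3).$$

Suppose $b\le\bar b$, and start at $(Zz_1,0,0)$. Direct substitution shows that
$$m_t=Z\big(z_t,\ \xi(z_t+b_t),\ \xi(z_t-b_t)\big),$$
where $z_t$ solves (9). Choose the solution from Lemma 3 or 4. The initial value of $f$ is $O(1)$, and one step decreases $x_2-x_3$ by
$$\eta(\xi Z)^\beta\big[\Phi(z_t+b_t)-\Phi(z_t-b_t)\big].$$
This is always $O(1/n)$, so the first $n^2$ steps contribute $O(n)$. The bracket is also at most $Cb|z_t|^{\beta-1}$. By claim 3, the average speed over each later window is
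$$O(\eta Z^\beta b)=O(\epsilon/(hn^2))=O(\epsilon n^\beta).$$

If $b>\bar b$, omit the quadratic term. Since $\epsilon/h\ge cZ$, the speed is at most $2\eta(\epsilon/h)^\beta=O(\epsilon n^\beta)$ again.

In either case, the total decrease of $x_2-x_3$ up to time $T_*$ is $O(n+T_*\epsilon n^\beta)=O(1/\epsilon)$. Flatten the linear term smoothly beyond this distance. The gap is now $O(1)$, while $\partial_2f-\partial_3f=2\epsilon$ throughout the hull. ∎

### B.5 Interpretation and Limits

These are worst-case results. Lemma 3 selects its initial point by shooting and makes no claim about typical initializations. The proofs use $0<\beta<1$, and the constants are not uniform near either endpoint. At $\beta=1$ the error $\mathcal E$ vanishes, and this resonance disappears.

The bounds do not cover learning-rate schedules or restarts. They also leave aside the noise reduction that momentum provides, so they do not conflict with the training results of Lu et al.
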